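\documentclass[notitlepage,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\MT}{\sigma_{\mathrm{MT}}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Minimax Inference for Combined Cross-Section and Time Series When the Cross-Section Depends on the Aggregate History}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single cross-section does not reveal how its variance and its sensitivity to aggregate parameters would have differed under another history of aggregate shocks. We determine what this ignorance costs when the cross-section is combined with a time series regression that has $k$ parameters. For Gaussian regressions with stable sample moments, combined with a linear cross-section whose dependence on the history is unrestricted, the local asymptotic minimax squared error is $E\max(1,\chi_k^2)$ in units of the Murphy--Topel variance. When the cross-sectional noise is allowed to vanish, we also obtain the exact minimax critical value among all nonrandomized confidence intervals. For $k=1$ it is about $2.32$ at the five percent level. One explicit procedure attains both bounds. It remains valid for smooth nonlinear cross-sectional moments that are centered given the aggregate history, and for time series with unit roots, large initial conditions and heteroskedastic martingale difference errors, subject to moment bounds and a weak growth condition on the regressors.
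\end{abstract}

\section{Introduction}

Structural parameters are often recovered from a survey of households or firms together with a long record of aggregate variables. The same aggregate shocks drive both samples. Hahn, Kuersteiner and Mazzocco (2016, henceforth HKM) give a limit theory for this setting, building on Andrews (2005) and Kuersteiner and Prucha (2013). In their trend stationary model the cross-section depends on a fixed finite collection of shocks, and the standard error of Murphy and Topel (1985) can be used with normal critical values. Hahn, Kuersteiner and Mazzocco (2019, 2020) provide extensions and economic examples.

HKM leave two statistical questions open. One is what efficient inference means in this setting and how to achieve it. The other is how to conduct inference when the aggregates are persistent. With a root near unity their limit distribution is no longer mixed normal. They sketch a Bonferroni method without proof, and they offer no method for the case where the initial condition matters.

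We address the two questions together, because they share a source. The weights with which the two samples enter an estimator are functions of the aggregate history. The time series estimation error is a function of the same history. If the aggregates are persistent, or if capital stocks and cohorts give the cross-section a long memory, these two objects need not become independent. Their dependence cannot be estimated, since only one history is observed. We therefore leave it unrestricted and ask for the best procedure.

The answer involves one function. Let $Z$ be standard normal, let $\chi_k$ be the length of a $k$-dimensional standard normal vector, and put
\begin{equation}
q_c(m)=\sup_{0\le a<\pi/2}P\left(|Z\cos a+m\sin a|>c\right),\qquad Q_k(c)=E\,q_c(\chi_k). \label{Q}
\end{equation}
Let $c_k(\alpha)$ solve $Q_k(c)=\alpha$. Here $k$ is the number of time series parameters. The number of cross-sectional parameters plays no role.

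Our main result is an efficiency bound. Take any Gaussian time series regression with stable sample moments, and combine it with a linear Gaussian cross-section. Every nonrandomized estimator misses its target by more than $c$ Murphy--Topel standard errors with worst-case limiting probability at least $Q_k(c)$. Consequently no valid nonrandomized interval can keep its half-length below a smaller multiple of the standard error than $c_k(\alpha)$. This is so even if shortness is demanded only in economies where the two samples are independent. The exact constant uses economies in which the cross-sectional noise can vanish; without them, or with randomization, we prove a slightly smaller bound. For convex loss functions we obtain the exact bound without either qualification.

Our second result is that the bounds are attained, and that persistence requires no further increase in the critical value. We construct an estimator whose interval with critical value $c_k(\alpha)$ has asymptotic coverage at least $1-\alpha$ for smooth cross-sectional moment models. The cross-sectional moments must be centered given the aggregate history. The time series must be a linear regression whose errors are martingale differences with bounded fourth moments and nondegenerate conditional variance. The regressors are restricted only by a weak growth condition. One choice of a tuning parameter makes the standard error equivalent to that of Murphy and Topel when sample moments are stable. Another gives the least squares rate at roots local to unity, with a random initial condition. We do not claim an optimal constant in the latter case. If the sampled units can affect later aggregates, the interval is valid with the slightly larger quantile of $\chi_{k+1}$.

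The closest earlier calculation comes from clinical trials. Proschan and Hunsberger (1995) maximize the conditional size of a one-sided $z$-test over a second-stage sample size. Their argument gives the one-sided analog of (\ref{Q}) for $k=1$, and we borrow it for our upper bound. Graf, Gutjahr and Brannath (2016) treat the mean squared error of the sample mean in a similar way. These papers evaluate a given statistic. Our lower bound covers all estimators, and for coverage it rests on a different argument, based on the Brunn--Minkowski inequality. Berk et al.\ (2013) protect inference against unknown selection rules, and Chen and Andrews (2023) derive optimal inference conditional on an adaptively chosen design. Our criterion is unconditional. Gagliardini and Gouri\'{e}roux (2014) obtain efficiency bounds for factor panels in which both dimensions grow.

Uniform inference for an autoregressive root is developed by Mikusheva (2007), Phillips (2014) and, with arbitrary initial conditions, Andrews, Li and Zheng (2026). These results concern time series data alone. Our time series step normalizes a martingale by controlling its quadratic variation. That idea is due to earlier authors, including Lai and Siegmund (1983), Hadad et al.\ (2021) and Ying, Khamaru and Zhang (2023), and we use it as a tool. As Khamaru et al.\ (2021) point out, a normal score does not give a normal $t$-ratio for a linear combination with random weights. The function $Q_k$ measures exactly this discrepancy.

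Section \ref{sec:ex} gives an example and Section \ref{sec:model} sets up the model. Section \ref{sec:limit} contains the joint limit theory. The efficiency bound and the procedure that attains it are in Section \ref{sec:inf}, and persistent time series are treated in Section \ref{sec:unit}. Proofs are collected in the Appendix.

\section{Productivity with a Stochastic Trend\label{sec:ex}}

Suppose that log productivity follows $\nu_t=\rho+\nu_{t-1}+\eta_t$, with $\nu_0=0$ and independent standard normal innovations. It is observed up to date $\tau$, when $n$ firms are surveyed. Their investment satisfies
\[
y_i=\theta+B\rho+\omega e_i ,
\]
where the $e_i$ are standard normal, independent of each other and of productivity. The exposure $B$ to expected growth and the dispersion $\omega$ are observed at the survey date. Neither sample identifies $\theta$ when $B\neq0$. The natural estimator is $\hat\theta=\bar y-B\hat\rho$ with $\hat\rho=\nu_\tau/\tau$, and its Murphy--Topel variance is $\MT^2=\omega^2/n+B^2/\tau$. The $t$-ratio is
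\begin{equation}
\frac{\hat\theta-\theta}{\MT}=sZ+bN,\qquad Z=\sqrt n\,\bar e,\qquad N=\frac{\nu_\tau-\tau\rho}{\sqrt\tau}, \label{ex}
\end{equation}
with $s=\omega/(\sqrt n\MT)$ and $b=-B/(\sqrt\tau\MT)$, so that $s^2+b^2=1$.

The variables $Z$ and $N$ are independent and standard normal. However, $N$ is also the scaled gap between current productivity and its trend, and one expects $B$ and $\omega$ to respond to that gap. The weights $(s,b)$ are then functions of $N$. Suppose, for instance, that dispersion is very large when $|N|<1$ and very small otherwise. The second moment of (\ref{ex}) is then close to $E\max(1,N^2)\approx1.48$. Maximizing the rejection probability separately for each value of $N$ leads to $Q_1(c)$.

In this example the cross-section depends only on the current aggregate state. One might still hope that another estimator, or an interval with a different center, avoids the loss. Theorem \ref{thm:lower} shows that no estimator improves on the worst-case squared error in this example, and it bounds the coverage of every such interval.

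\section{Model and Information Structure\label{sec:model}}

We consider a sequence of economies indexed by $n$, with $\tau=\tau_n\to\infty$. Parameters and distributions may change with $n$, while dimensions and the constant $C$ do not. A statement that holds along every such sequence is therefore uniform over any class of economies in which our conditions hold along every sequence. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

Information is described by $\sigma$-fields
\begin{equation}
\F_0\subset\F_1\subset\dots\subset\F_\tau\subset\G_0\subset\G_1\subset\dots\subset\G_n. \label{filt}
\end{equation}
The field $\G_0$ is the aggregate history. It contains the time series sample and the shocks at the survey dates. Cross-sectional observations are added one at a time, and in a panel the index $i$ runs over unit-period pairs. The order in (\ref{filt}) need not be calendar order. If the survey precedes the end of the time series, (\ref{filt}) expresses that later aggregates carry no information about the sampled units' errors. HKM do not impose this, and we remove it in Corollary \ref{cor:feedback}.

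The aggregate observations $z_t\in\R^p$ satisfy
\[
z_t=X_t'\rho_0+\eta_t,\qquad t=1,\dots,\tau,
\]
where $\rho_0\in\R^k$, $z_t$ is $\F_t$-measurable and the $k\times p$ matrix $X_t$ is $\F_{t-1}$-measurable.

\begin{condition}\label{c:ts}
The following hold.\newline
i) $E[\eta_t|\F_{t-1}]=0$, $E|\eta_t|^4\le C$, and the first coordinate of $\eta_t$ satisfies $E[\eta_{t1}^2|\F_{t-1}]\ge1/C$.\newline
ii) $|\rho_0|^2+E\log\left(1+\sum_{t\le\tau}|X_t|^2\right)\le C\tau^{1/4}$.
\end{condition}

Part (ii) allows autoregressions with stable, unit and local-to-unity roots of any multiplicity. It also allows polynomial trends and initial conditions of any polynomial order in $\tau$.

The cross-section supplies moment functions $f_i(\phi)=f(y_i|\theta,\rho)$, where $\phi=(\theta,\rho)$ and $f_i$ has the dimension of $\theta$. Let $h_n=n^{-1}\sum_{i\le n}f_i$. The true value $\theta_0$ is $\G_0$-measurable, so it may include aggregate shocks. The target $\beta_0$ is its first coordinate. A smooth function of $(\theta,\rho)$ can be made the target by appending its defining equation to $f_i$.

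\begin{condition}\label{c:cs}
The following hold.\newline
i) $(f_i(\phi_0),\G_i)$ is a martingale difference sequence with $E|f_i(\phi_0)|^2\le C$.\newline
ii) On $|\phi-\phi_0|\le1/C$ the derivative of $f_i$ exists, is bounded by $L_i$ and is Lipschitz with constant $L_i$, where $EL_i^2\le C$.\newline
iii) $\partial h_n(\phi_0)/\partial\phi'=(A_\theta,A_\rho)+O_p(n^{-1/2})$, where $A_\theta$ and $A_\rho$ are $\G_0$-measurable, $A_\theta$ is invertible and $A_\theta^{-1}=O_p(1)$.\newline
iv) The first coordinate of $A_\theta^{-1}f_i(\phi_0)$ equals $\omega e_i$. Here $\omega\ge0$ is $\G_0$-measurable, and $(e_i,\G_i)$ is a martingale difference sequence with $Ee_i^4\le C$ and $n^{-1}\sum_ie_i^2\pto1$.\newline
v) There is an estimator $\hat\theta(\rho)$ such that, for every random sequence with $\rho_n-\rho_0\pto0$, we have $\hat\theta(\rho_n)-\theta_0\pto0$ and $P(h_n(\hat\theta(\rho_n),\rho_n)=0)\to1$.
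\end{condition}

Let $B'$ be the first row of $A_\theta^{-1}A_\rho$. The pair $(\omega,B)$ may be any function of the aggregate history, and it need not converge. For efficiency comparisons we single out time series to which textbook asymptotics apply.

\begin{condition}\label{c:stable}
We have $\max_t|X_t|=o_p(\tau^{1/6})$. There are fixed positive definite matrices $J$ and $\Omega_\nu$ such that, for every sequence $j$ with $\tau/\log\tau\le j\le\tau$,
\[
\frac1j\sum_{t\le j}X_tX_t'\pto J,\qquad\frac1j\sum_{t\le j}X_t\eta_t\eta_t'X_t'\pto\Omega_\nu .
\]
\end{condition}

We then say that sample moments are stable. The Murphy--Topel variance with a least squares first step is
\[
\MT^2=\frac{\omega^2}{n}+\frac{B'J^{-1}\Omega_\nu J^{-1}B}{\tau}.
\]
Section \ref{sec:ex} is the case $z_t=\nu_t-\nu_{t-1}$ and $X_t=1$.

\section{Joint Limit Theory without Convergent Variances\label{sec:limit}}

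A loss is an even function $\ell:\R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$. Define
\[
\psi_\ell(m)=\sup_{0\le a<\pi/2}E\,\ell(Z\cos a+m\sin a),\qquad\mathcal R_k(\ell)=E\,\psi_\ell(\chi_k).
\]
The loss $1\{|x|>c\}$ gives $q_c$ and $Q_k(c)$. The loss $x^2$ gives $\mathcal R_k=E\max(1,\chi_k^2)$.

\begin{lemma}\label{lem:Q}
The function $\psi_\ell$ is nondecreasing, and $q_c(m)=1$ for $m>c$. The function $Q_k$ decreases continuously and strictly from one to zero, and
\[
\tfrac12P(\chi_k>c)+\tfrac12P(\chi_{k+1}>c)\le Q_k(c)\le P(\chi_{k+1}>c).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:limit}.
\end{proof}

Thus $c_k(\alpha)$ is well defined and exceeds the normal critical value. The table reports rounded values obtained by quadrature. They are not used in the proofs.
\begin{center}
\begin{tabular}{ccccc}\hline
$k$ & $Q_k(1.96)$ & $c_k(0.05)$ & $0.95$ quantile of $\chi_{k+1}$ & $E\max(1,\chi_k^2)$\\\hline
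1 & 0.11 & 2.32 & 2.45 & 1.48\\
2 & 0.22 & 2.66 & 2.80 & 2.21\\
3 & 0.36 & 2.96 & 3.08 & 3.09\\\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:limit}
Let $Z_n=n^{-1/2}\sum_ie_i$ with $e_i$ as in Condition \ref{c:cs}(iv). Let $N_n,b_n\in\R^k$ and $s_n\ge0$ be $\G_0$-measurable, with $N_n\Rightarrow N(0,I_k)$ and $s_n^2+|b_n|^2=1$. In every subsequential weak limit $(Z,N,s,b)$ of $(Z_n,N_n,s_n,b_n)$, the variable $Z$ is standard normal and independent of $(N,s,b)$. If $t_n=s_nZ_n+b_n'N_n+o_p(1)$, then
\begin{equation}
\limsup_nP(|t_n|>c)\le Q_k(c),\qquad\limsup_nE\min\{\ell(t_n),K\}\le\mathcal R_k(\ell) \label{upper}
\end{equation}
for all $c>0$, all $K<\infty$ and every convex loss $\ell$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:limit}.
\end{proof}

\begin{remark}
Suppose that in the limit the last $k-j$ coordinates of $N$ are independent of the first $j$ coordinates and $(s,b)$ jointly. They can then be absorbed into $Z$, and (\ref{upper}) holds with $j$ in place of $k$. The trend stationary model of HKM is the case $j=0$, where $Q_0(c)=P(|Z|>c)$. Our bounds concern a larger model and do not conflict with their results.
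\end{remark}

\section{Asymptotic Inference\label{sec:inf}}

\subsection{The Efficiency Bound}

We now show that no estimator improves on (\ref{upper}). As usual for a local asymptotic minimax bound, it is enough to consider a Gaussian submodel.

\begin{condition}\label{c:gauss}
The following hold.\newline
i) The $\eta_t$ are iid $N(0,I_p)$, and $X_t$ is a known function of $z_1,\dots,z_{t-1}$.\newline
ii) There are $\rho^*$ and $J$ such that Conditions \ref{c:ts} and \ref{c:stable} hold with $\Omega_\nu=J$ along every sequence $\rho=\rho^*+O(\tau^{-1/2})$. Also $n/\tau\to\kappa\in(0,\infty)$.\newline
iii) The cross-section is $y_i=\theta+B'\rho+\omega e_i$ with scalar $\theta$. The $e_i$ are iid $N(0,1)$ and independent of $\mathbf z=(z_1,\dots,z_\tau)$. The pair $(\omega,B)$ is an unknown Borel function of $\mathbf z$, and its realized value is observed.
\end{condition}

Parts (i) and (ii) cover every stable Gaussian vector autoregression with normalized errors and fixed initial values. They also cover the $k$-dimensional random walk with drift, for which $X_t=I_k$. Introduce local coordinates
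\[
\vartheta=\sqrt n\,\theta,\qquad\gamma=\sqrt\tau J^{1/2}(\rho-\rho^*),\qquad d=(s,b)=\left(\omega,\sqrt{n/\tau}\,J^{-1/2}B\right).
\]
We call $d$ the design of the cross-section. Note that $\MT=|d|/\sqrt n$. Take finite sets $\Theta\subset\R$, $\Gamma\subset\R^k$ and $\D\subset([0,\infty)\times\R^k)\setminus\{0\}$. Let $\mathcal P_n=\mathcal P_n(\Theta,\Gamma,\D)$ consist of the economies with $\vartheta\in\Theta$, $\gamma\in\Gamma$ and $d(\mathbf z)\in\D$. A nonrandomized estimator is any Borel function of $(\mathbf z,\omega,B,y_1,\dots,y_n)$.

\begin{theorem}\label{thm:lower}
Let Condition \ref{c:gauss} hold, and let $c,\varepsilon>0$. In each statement the finite sets depend neither on $n$ nor on the estimator.\newline
i) There are $\Theta,\Gamma,\D$ such that all nonrandomized estimators satisfy
\[
\liminf_n\sup_{\mathcal P_n}P\left(|\hat\theta_n-\theta|>c\,\MT\right)\ge Q_k(c)-\varepsilon .
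\]
ii) Let $\ell$ be a convex loss and $r_0<\mathcal R_k(\ell)$. There are $K<\infty$ and $\Theta,\Gamma,\D$, with $s>0$ throughout $\D$, such that all estimators, randomized or not, satisfy
\[
\liminf_n\sup_{\mathcal P_n}E\min\left\{\ell\left(\frac{\hat\theta_n-\theta}{\MT}\right),K\right\}\ge r_0 .
\]
iii) If randomization is allowed and $s>0$ is required throughout $\D$, statement (i) holds with $Q_k(c)-\frac12P(\chi_k>c)$ in place of $Q_k(c)$.\newline
When $X_t=I_k$, statements (ii) and (iii) remain true if $d$ may depend only on the current level $\sum_{t\le\tau}z_t$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The idea behind (i) is as follows. Fix the history, and regard the worst conditional coverage probability as a function of $\gamma$. For any two values of $\gamma$, one design tests the estimator at both. This bounds the sum of the two coverage probabilities in terms of the distance between the two values. Noiseless designs show in addition that the function is essentially supported on a set of diameter $2c$. An isodiametric inequality for functions then shows that the posterior mean of the coverage probability is largest for the plug-in estimator.

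Part (i) uses both the noiseless designs and the absence of randomization. We do not know the exact constant without them. For $k=1$ and $\alpha=0.05$, part (iii) places the critical value at about $2.2$ or more.

One might hope for an interval that widens only when history dependence is actually present. The finiteness of $\D$ rules this out.

\begin{corollary}\label{cor:length}
Let Condition \ref{c:gauss} hold and let $0<c<c_k(\alpha)$. There are $\Theta,\Gamma,\D$ with the following property. If nonrandomized intervals $I_n$ satisfy $\liminf_n\inf_{\mathcal P_n}P(\theta\in I_n)\ge1-\alpha$, then
\[
\liminf_n\max_{\mathcal P_n^0}P\left(\operatorname{length}(I_n)>2c\,\MT\right)>0 .
\]
Here $\mathcal P_n^0\subset\mathcal P_n$ consists of the economies with nonrandom $(\omega,B)$, in which the two samples are independent.
\end{corollary}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

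\subsection{A Procedure That Attains the Bound}

Theorem \ref{thm:limit} needs a time series statistic that is asymptotically standard normal. It does not need that statistic to be independent of its own scale. We exploit this by choosing predictable $k\times p$ instruments $w_t$ whose score has quadratic variation close to $I_k$, whatever the regressors do.

Define recursive residuals and the running quadratic variation by
\[
V_t=I_k+\sum_{j\le t}X_jX_j',\qquad\hat\eta_t=z_t-X_t'V_t^{-1}\sum_{j\le t}X_jz_j,\qquad U_t=\sum_{j\le t}w_j\hat\eta_j\hat\eta_j'w_j' .
\]
Choose nonrandom integers $\tau_1\ge\tau/\log\tau$ with $\tau_1/\tau\to\mu\in[0,1/2]$, and put $\tau_2=\tau-k[\tau^{3/4}]$. The exponents here and below are convenient for the proofs and have not been tuned for finite samples. The instruments are formed in three stages.

\begin{enumerate}
\item[(a)] For $t\le\tau_1$ set $w_t=0$. At the end of this stage compute
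\[
\Pi=I_k+\frac{\tau-\tau_1}{\tau_1}\sum_{t\le\tau_1}X_t\hat\eta_t\hat\eta_t'X_t' .
\]
\item[(b)] For $\tau_1<t\le\tau_2$ set $w_t=\Pi^{-1/2}X_t$ if $|\Pi^{-1/2}X_t|\le\tau^{-1/3}$ and $\|U_{t-1}\|\le1$. Otherwise set $w_t=0$.
\item[(c)] Let $v_1,\dots,v_k$ be measurably chosen orthonormal eigenvectors of $U_{\tau_2}$. Split the remaining dates into $k$ consecutive blocks of equal length. In block $j$ set $w_t=\pm\tau^{-1/3}v_j(1,0,\dots,0)$ if $v_j'U_{t-1}v_j<1$, and $w_t=0$ otherwise. Choose the sign to minimize $|\sum_{\tau_2<l\le t}w_lX_l'\Pi^{-1/2}|$, taking $+$ in a tie.
\end{enumerate}

Stage (b) is least squares with a cap on the quadratic variation. Stage (c) supplies whatever variation is still missing. Set
\[
D=\sum_tw_tX_t',\qquad\hat\rho=D^{-1}\sum_tw_tz_t,\qquad\hat\phi=(\hat\theta(\hat\rho),\hat\rho),
\]
and let $\hat\beta$ be the first coordinate of $\hat\phi$. Write $(\hat A_\theta,\hat A_\rho)=\partial h_n(\hat\phi)/\partial\phi'$. Let $\hat B'$ be the first row of $\hat A_\theta^{-1}\hat A_\rho$, and let $\hat\omega^2$ be the sample second moment of the first coordinate of $\hat A_\theta^{-1}f_i(\hat\phi)$. Put
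\[
\hat\sigma^2=\hat\omega^2/n+\hat B'(D'D)^{-1}\hat B,\qquad\Delta=n^{-1/2}+\|D^{-1}\| .
\]

Condition \ref{c:ts} permits time series that carry no information about $\rho_0$, so we need a check that linearization is accurate. Let $\mathcal E$ be the event that the quantities above are well defined and $\Delta^2\log n\le\min(\hat\sigma,1)$. On $\mathcal E$ report
\[
I_n(c)=[\hat\beta-c\hat\sigma,\ \hat\beta+c\hat\sigma].
\]
Off $\mathcal E$ report $I_n(c)=\R$ and the estimate zero.

\begin{theorem}\label{thm:upper}
Let Conditions \ref{c:ts} and \ref{c:cs} hold.\newline
i) For every $c>0$, and at any relative rate of $n$ and $\tau$,
\[
\limsup_nP(\beta_0\notin I_n(c))\le Q_k(c).
\]
In particular $I_n(c_k(\alpha))$ has asymptotic coverage at least $1-\alpha$.\newline
ii) Suppose also that Condition \ref{c:stable} holds, $\mu=0$, $n/\tau\to\kappa\in(0,\infty)$ and $1/(\omega+|B|)=O_p(1)$. Then $P(\mathcal E)\to1$, $\hat\sigma/\MT\pto1$, and $t_n=(\hat\beta-\beta_0)/\MT$ satisfies both bounds in (\ref{upper}).
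\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Every sequence of economies drawn from $\mathcal P_n(\Theta,\Gamma,\D)$ satisfies the assumptions of part (ii), with $f_i=\theta+B'\rho-y_i$ and $\mu=0$. Theorems \ref{thm:lower} and \ref{thm:upper} therefore give, under Condition \ref{c:gauss},
\[
\sup_{\Theta,\Gamma,\D}\ \liminf_n\ \inf_{\hat\theta_n}\ \sup_{\mathcal P_n}P\left(|\hat\theta_n-\theta|>c\,\MT\right)=Q_k(c),
\]
where the infimum is over nonrandomized estimators. The same holds with $\limsup$. Likewise $\mathcal R_k(\ell)$ is the exact minimax risk for every convex loss, with the truncation removed after the limit in $n$. The interval $I_n(c_k(\alpha))$ attains the length bound of Corollary \ref{cor:length}.

The next result removes the ordering (\ref{filt}).

\begin{corollary}\label{cor:feedback}
Suppose that the two samples are revealed along a single filtration, interleaved in any nonrandom order. Let $\F_{t-1}$ and $\G_{i-1}$ be the information available just before $z_t$ and $y_i$ are revealed. If Conditions \ref{c:ts} and \ref{c:cs} hold for these $\sigma$-fields, then $\limsup_nP(\beta_0\notin I_n(c))\le P(\chi_{k+1}>c)$.
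\end{corollary}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\section{Persistent Time Series Models\label{sec:unit}}

Theorem \ref{thm:upper}(i) already covers persistent aggregates. It remains to show that the interval is informative for them. The following condition allows random limits and different rates in different directions.

\begin{condition}\label{c:growth}
There are nonrandom invertible matrices $\Lambda$ with $\Lambda^{-1}\to0$ such that $\bar X_t=\Lambda^{-1}X_t$ satisfies $\max_t|\bar X_t|=o_p(\tau^{-1/3})$. Each of the processes
\[
r\mapsto\sum_{t\le r\tau}\bar X_t\bar X_t',\qquad r\mapsto\sum_{t\le r\tau}\bar X_t\eta_t\eta_t'\bar X_t',\qquad r\in[0,1],
\]
converges weakly to a continuous process whose increments over nondegenerate intervals are almost surely positive definite.
\end{condition}

\begin{theorem}\label{thm:rate}
Let Conditions \ref{c:ts} and \ref{c:growth} hold and let $\mu>0$. Then $D$ is invertible with probability tending to one, $\Lambda'D^{-1}=O_p(1)$ and $\Lambda'(\hat\rho-\rho_0)=O_p(1)$. Under Conditions \ref{c:ts} and \ref{c:stable}, for any $\mu\in[0,1/2]$,
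\begin{equation}
\tau(D'D)^{-1}\pto(1-\mu)^{-1}J^{-1}\Omega_\nu J^{-1}. \label{DD}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

A small positive $\mu$ thus secures the least squares rate under persistence. It lengthens the interval by a factor of at most $(1-\mu)^{-1/2}$ when sample moments are stable.

Consider now the autoregression studied by HKM,
\[
\nu_t=e^{\gamma/\tau}\nu_{t-1}+\eta_t,\qquad\nu_0=\sqrt\tau\,V(0),
\]
where $\gamma$ is fixed and $V(0)$ is $\F_0$-measurable with a fixed distribution. Here $k=1$, $z_t=\nu_t$ and $X_t=\nu_{t-1}$.

\begin{corollary}\label{cor:unit}
Let Conditions \ref{c:ts}(i) and \ref{c:cs} hold. Suppose that $E\log(1+|V(0)|)<\infty$ and that $\tau^{-1}\sum_{t\le r\tau}\eta_t^2\pto r\sigma_\eta^2$ for each $r$, with a constant $\sigma_\eta^2>0$. Then $I_n(c_1(\alpha))$ has asymptotic coverage at least $1-\alpha$. If also $\mu>0$, $n=O(\tau^2)$ and $1/\omega=O_p(1)$, its length is $O_p(n^{-1/2})$. Under the timing of Corollary \ref{cor:feedback} the same conclusions hold with critical value $\sqrt{2\log(1/\alpha)}$.
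\end{corollary}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The last statement covers a survey taken at the start of the time series, which is the timing HKM use. The procedure needs no knowledge of $\gamma$, of the distribution of $V(0)$, or of how the cross-section depends on $V(0)$. Our moment and smoothness conditions are somewhat stronger than theirs.

\section{Summary}

When the dependence of a cross-section on the aggregate history is unknown, the Murphy--Topel standard error remains the right unit of measurement, but the normal distribution is no longer the right reference. In the Gaussian submodel, the minimax squared error is $E\max(1,\chi_k^2)$ in these units. The minimax critical value for nonrandomized intervals is $c_k(\alpha)$ when noiseless cross-sections are admitted. After a predictable reweighting of the time series, the same critical value also covers unit roots, large initial conditions and heteroskedasticity. The exact constant for randomized intervals and the optimal constant at a unit root remain open.

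\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proofs for Section \ref{sec:limit}\label{app:limit}}

\subsection{Auxiliary Results}

We use two published results. The first is the central limit theorem of McLeish (1974). If $x_{ni}$ is a martingale difference array with $E\max_ix_{ni}^2\to0$ and $\sum_ix_{ni}^2\pto1$, then $\sum_ix_{ni}\Rightarrow N(0,1)$. No nesting of filtrations is required. The second is the Brunn--Minkowski inequality; see Gardner (2002). If $E_1$ and $E_2$ are nonempty compact subsets of a Euclidean space with equal volume, then $(E_1+E_2)/2$ has at least that volume.

\subsection{Proof of Lemma \ref{lem:Q}}

For $s>0$ the probability $P(|sZ+x|>c)$ is nondecreasing in $|x|$. Hence so is $E\ell(sZ+x)$, and $\psi_\ell$ is nondecreasing. Letting $a\to\pi/2$ gives $q_c(m)=1$ for $m>c$. For $m<c$,
\begin{equation}
\tfrac12P(Z^2+m^2>c^2)\le q_c(m)\le P(Z^2+m^2>c^2). \label{qb}
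\end{equation}
The lower bound follows from the choice $\sin a=m/c$, and the upper bound from the Cauchy--Schwarz inequality. Integration over $m=\chi_k$ gives the bounds on $Q_k$ and its limits at zero and infinity.

For $c>m$, the probability in (\ref{Q}) extends to a jointly continuous function of $c$ and $a\in[0,\pi/2]$. Thus $q_c(m)$ is continuous in $c$ except possibly at $c=m$, and $Q_k$ is continuous by dominated convergence. Finally $q_c(m)$ is nonincreasing in $c$, and $q_{c'}(m)<1=q_c(m)$ for $c<m<c'$ by (\ref{qb}). So $Q_k$ is strictly decreasing.

\subsection{Proof of Theorem \ref{thm:limit}}

Write $W_n=(N_n,s_n,b_n)$. The sequence $(Z_n,W_n)$ is tight. Take a subsequence with limit $(Z,W)$, and a continuity set $A$ of $W$ with positive probability. Since $\{W_n\in A\}\in\G_0$, the array $e_i/\sqrt n$ remains a martingale difference array under $P(\cdot\,|W_n\in A)$. The probability of the conditioning event is bounded away from zero, so McLeish's two conditions are preserved as well. Therefore
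\[
P(Z_n\le x,\ W_n\in A)\to\Phi(x)P(W\in A).
\]
This proves normality and independence.

Condition on $W=(N,s,b)$. If $s>0$, write $s=\cos a$, so that $|b'N|\le|N|\sin a$. The conditional probability of $|sZ+b'N|\ge c$ is then at most $q_c(|N|)$. The conditional mean of $\ell(sZ+b'N)$ is at most $\psi_\ell(|N|)$.

If $s=0$, these two quantities are at most $1\{|N|\ge c\}$ and $\ell(|N|)$. The first is almost surely at most $q_c(|N|)$. The second is at most $\psi_\ell(|N|)$, by Jensen's inequality and $a\to\pi/2$. Taking expectations and applying the portmanteau theorem along subsequences gives (\ref{upper}).

\section{Proofs of the Lower Bounds\label{app:lower}}

\subsection{Two Lemmas}

The first lemma adapts the Brunn--Minkowski proof of the isodiametric inequality to functions. Throughout, $N\sim N(0,I_k)$.

\begin{lemma}\label{lem:iso}
Let $0<c_1\le c_2$. Let $g:[0,\infty)\to[0,1]$ and $v:\R^k\to[0,1]$ be measurable, with $g=0$ on $(c_2,\infty)$. Suppose that\newline
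a) $v(x)+v(-x)\le2g(|x|)$ whenever $|x|\le c_1$;\newline
b) $v(x)+v(x')\le2g(|x-x'|/2)$ whenever $v(x)v(x')>0$.\newline
Then $Ev(N)\le Eg(\chi_k)+\epsilon$, where $\epsilon=\vol\{x:c_1<|x|\le c_2\}$.
\end{lemma}

\begin{proof}
Let $E_1$ be a compact subset of $\{(x,y):0<y<v(x)\}\subset\R^{k+1}$, and let $E_2$ be its image under $(x,y)\mapsto(-x,y)$. By (b),
\[
(E_1+E_2)/2\subset\{(x,y):0<y<g(|x|)\}.
\]
Brunn--Minkowski gives $\vol(E_1)\le\int g(|x|)dx$. By inner regularity, $\int v\le\int g(|x|)dx$. It follows that for every $r>0$,
\[
\int_{|x|\le r}v(x)dx\le\int_{|x|\le r}g(|x|)dx+\epsilon .
\]
For $r>c_1$ this is a consequence of the bound just proved, and for $r\le c_1$ it follows from (a). The density of $N$ is a mixture of indicators of centered balls, with total mixing weight $(2\pi)^{-k/2}\le1$. Integrating over this mixture completes the proof.
\end{proof}

For $m\ge0$ and $0\le a<\pi/2$, let $W=Z\cos a+m\sin a$ and define
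\[
H_\ell(a,m)=\inf_{x\in\R}E\left[\ell(x+W)+\ell(x-W)\right].
\]

\begin{lemma}\label{lem:pair}
i) If $\ell(x)=1\{|x|>c\}$, then $\sup_aH_\ell(a,m)=2q_c(m)$ for $m\le c$, and $\sup_aH_\ell(a,m)\ge1$ for $m>c$.\newline
ii) If $\ell$ is a convex loss, then $\sup_{a,K}H_{\min(\ell,K)}(a,m)\ge2\psi_\ell(m)$.
\end{lemma}

\begin{proof}
(i) Put $s=\cos a$ and $u=m\sin a$. The sum $P(|x+W|\le c)+P(|x-W|\le c)$ equals
\[
\sum_{y\in\{c-u,\,c+u\}}\left[\Phi\left(\frac{y+x}{s}\right)+\Phi\left(\frac{y-x}{s}\right)\right]-2,
\]
where both terms are counted if $u=0$. For $y\ge0$ the bracket is even in $x$ and has nonpositive derivative on $x\ge0$. If $m\le c$, the infimum defining $H_\ell$ is therefore attained at $x=0$. If $m>c$, choose $a$ with $u>c$. The events $\{|x+u+sZ|\le c\}$ and $\{|x-u+sZ|\le c\}$ are then disjoint, so the sum is at most one.

(ii) We may assume that $\ell$ is not constant, so that $\ell(x)\to\infty$ as $|x|\to\infty$. Fix $a$. Take approximate minimizers $x_K$, and a subsequence along which they converge to some $x\in[-\infty,\infty]$. By Fatou's lemma,
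\[
\lim_KH_{\min(\ell,K)}(a,m)\ge E[\ell(W+x)+\ell(W-x)]\ge2E\ell(W),
\]
where $\ell(\pm\infty)=\infty$ and the last step uses convexity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\ell$ be a bounded loss and let $\varepsilon\in(0,1)$. We use the grids
\[
\Gamma=\delta\mathbb Z^k\cap[-R,R]^k,\qquad\Theta=M^{-1}\mathbb Z\cap[-M,M].
\]
The constants are chosen in this order: $\delta$ small, then $R$ large, then the integer $M$ large. Let $\gamma(x)$ be the point of $\delta\mathbb Z^k$ nearest to $x$. Then $|\gamma(x)-x|\le\zeta=\delta\sqrt k/2$. We take $\zeta<\min(1,c)$ and $\sqrt R>c+1$.

\subparagraph{(a) Reduction to a posterior mean.}
Put $T=\sqrt n\,\hat\theta_n$. Let $r(\vartheta,\gamma,d;\mathbf z)$ be the mean of $\ell((T-\vartheta)/|d|)$ when the history is $\mathbf z$ and the design is $d$. For each $(\vartheta,\gamma)$, consider the economy whose design maximizes $r$ over $\D$ at every $\mathbf z$. This rule is Borel because $\D$ is finite. Averaging over $\Theta\times\Gamma$ shows that the maximal risk is at least
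\begin{equation}
E\sum_{\gamma\in\Gamma}p(\gamma|\mathbf z)\,\bar r(\gamma),\qquad\bar r(\gamma)=\frac1{|\Theta|}\sum_{\vartheta\in\Theta}\max_{d\in\D}r(\vartheta,\gamma,d;\mathbf z). \label{bayes}
\end{equation}
Here $p(\gamma|\mathbf z)$ is the posterior under the uniform prior on $\Gamma$, and $E$ refers to the resulting marginal law of $\mathbf z$. We have used that the law of $\mathbf z$ does not involve $\vartheta$.

\subparagraph{(b) The posterior.}
Let $\xi$ be the least squares estimator of $\gamma$, and let $\hat J=J^{-1/2}(\tau^{-1}\sum_tX_tX_t')J^{-1/2}$. When $\hat J$ is invertible, the posterior is proportional to $\exp\{-(\gamma-\xi)'\hat J(\gamma-\xi)/2\}$ on $\Gamma$. Under each $\gamma\in\Gamma$ we have $\hat J\pto I_k$. We also have $\xi-\gamma\Rightarrow N$, by the martingale central limit theorem with conditional variances; its Lindeberg condition follows from $\max_t|X_t|=o_p(\sqrt\tau)$.

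We claim that for small $\delta$, large $R$ and all large $n$, the following two statements hold with probability at least $1-\varepsilon$. First, $\xi$ is at distance at least $\sqrt R$ from the complement of $[-R,R]^k$. Second, the posterior is within $\varepsilon$ in total variation of the law of $\gamma(\xi+N)$ with $\xi$ held fixed.

The first statement holds because the fraction of $\Gamma$ within $2\sqrt R$ of the boundary tends to zero as $R\to\infty$. For the second, let $\varphi_k$ be the density of $N$. The weights $\delta^k\varphi_k(\gamma-\xi)$, $\gamma\in\delta\mathbb Z^k$, differ from $P(\gamma(\xi+N)=\gamma)$ by $O(\delta)$ in total, uniformly in $\xi$. Given the first statement, $P(\gamma(\xi+N)\notin\Gamma)\le P(\chi_k>\sqrt R-1)$. Restricting the weights to $\Gamma$ and normalizing them therefore has a small effect. Finally $\Gamma$ is finite and $\xi$ is bounded, so replacing $I_k$ by $\hat J$ has an effect that is $o_p(1)$.

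We call a history \emph{good} if both statements hold. The rest of the argument is carried out for a fixed history.

\subparagraph{(c) A two-point inequality.}
Fix $\gamma,\tilde\gamma\in\Gamma$ and $a\in[0,\pi/2)$, and put $m=|\gamma-\tilde\gamma|/2$. Include in $\D$ the design with $s=\cos a$ and $b=\sin a\,(\gamma-\tilde\gamma)/|\gamma-\tilde\gamma|$, using any unit vector if $\gamma=\tilde\gamma$. We show that
\begin{equation}
\bar r(\gamma)+\bar r(\tilde\gamma)\ge H_\ell(a,m)-o(1)\qquad\text{as }M\to\infty, \label{two}
\end{equation}
uniformly over $n$, histories and estimators.

At this design $|d|=1$, and
\[
Y=\sqrt n(\bar y-B'\rho^*)=\vartheta+b'\gamma+sZ
\]
is sufficient for the cross-section. Given $Y=y$, the estimator is therefore a random variable $T(y)$ whose law is free of $(\vartheta,\gamma)$. With $\varphi_{(s)}$ the $N(0,s^2)$ density,
\[
\frac1M\sum_{\vartheta\in\Theta}r(\vartheta,\gamma,d;\mathbf z)=\int E\left[\frac1M\sum_{\vartheta\in\Theta}\varphi_{(s)}(y-b'\gamma-\vartheta)\,\ell(T(y)-\vartheta)\right]dy .
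\]
As a function of $\vartheta$, the summand has total variation bounded uniformly in $y$ and $T(y)$. It is also dominated by a constant multiple of the Gaussian density. Hence, for $|y|\le M-\sqrt M$, the expression in brackets equals
\[
E_Z\,\ell(T(y)-y+b'\gamma+sZ)+o(1)
\]
uniformly. Add the corresponding expression for $\tilde\gamma$, and put $x=T(y)-y+b'(\gamma+\tilde\gamma)/2$. By the symmetry of $Z$ the sum is $E_Z[\ell(x+W)+\ell(x-W)]+o(1)$, which is at least $H_\ell(a,m)-o(1)$. Integrate over $|y|\le M-\sqrt M$ and use $|\Theta|=2M^2+1$ to obtain (\ref{two}).

\subparagraph{(d) Proof of (i).}
Let $\ell(x)=1\{|x|>c\}$ and $\bar q=1-q_c$. There are finitely many pairs in $\Gamma$. By Lemma \ref{lem:pair}(i) and (\ref{two}), we can choose one design for each pair, and then $M$, so that $|\Theta|\ge1/\varepsilon$ and
\[
(1-\bar r(\gamma))+(1-\bar r(\tilde\gamma))\le2\bar q(|\gamma-\tilde\gamma|/2)+\varepsilon\qquad\text{if }|\gamma-\tilde\gamma|\le2c .
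\]
Define $u=\max(1-\bar r-\varepsilon,0)$ on $\Gamma$, and $u=0$ on the rest of the lattice. Then
\begin{equation}
u(\gamma)+u(\tilde\gamma)\le2\bar q(|\gamma-\tilde\gamma|/2)\qquad\text{for }\gamma,\tilde\gamma\in\Gamma\text{ with }|\gamma-\tilde\gamma|\le2c. \label{near}
\end{equation}

Also include in $\D$, for all $\vartheta\ne\tilde\vartheta$ in $\Theta$ and all $\gamma\ne\tilde\gamma$ in $\Gamma$, the noiseless design
\begin{equation}
s=0,\qquad b=-(\vartheta-\tilde\vartheta)\frac{\gamma-\tilde\gamma}{|\gamma-\tilde\gamma|^2}. \label{noiseless}
\end{equation}
Enlarging $\D$ can only increase $\bar r$, so (\ref{near}) continues to hold. We claim that
\begin{equation}
u(\gamma)u(\tilde\gamma)>0\quad\text{implies}\quad|\gamma-\tilde\gamma|\le2c. \label{far}
\end{equation}
Indeed, $u(\gamma)>0$ gives $1-\bar r(\gamma)>1/|\Theta|$. So $\max_dr(\vartheta,\gamma,d;\mathbf z)<1$ for at least two values of $\vartheta$, and the same is true for $\tilde\gamma$. If $\gamma\ne\tilde\gamma$, pick such values with $\vartheta\ne\tilde\vartheta$ and use the design (\ref{noiseless}). Then $\vartheta+b'\gamma=\tilde\vartheta+b'\tilde\gamma$, so the two parameter points produce the same nonrandom cross-section. A nonrandomized estimator takes a single value $T$ there. Both conditional risks are below one, hence zero. Consequently
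\[
|b|\,|\gamma-\tilde\gamma|=|\vartheta-\tilde\vartheta|\le|T-\vartheta|+|T-\tilde\vartheta|\le2c|b|,
\]
which proves (\ref{far}).

At a good history, apply Lemma \ref{lem:iso} with
\[
v(x)=u(\gamma(\xi+x)),\qquad g(m)=\bar q(\max(m-\zeta,0)),\qquad c_1=c-\zeta,\qquad c_2=c+\zeta .
\]
Rounding to the lattice changes half the distance between two points by at most $\zeta$, and $\bar q$ is nonincreasing. If $|x|\le c_1$, the points $\gamma(\xi\pm x)$ lie in $\Gamma$ and are at most $2c$ apart. So hypothesis (a) follows from (\ref{near}). Hypothesis (b) follows from (\ref{far}) and (\ref{near}). We conclude that
\[
\sum_\gamma p(\gamma|\mathbf z)(1-\bar r(\gamma))\le Ev(N)+2\varepsilon\le E\bar q(\max(\chi_k-\zeta,0))+O(\zeta)+2\varepsilon .
\]
As $\delta\to0$ the expectation on the right tends to $1-Q_k(c)$. For small $\delta$ and large $n$, the bound (\ref{bayes}) is therefore at least $Q_k(c)-4\varepsilon$. Since $\varepsilon$ is arbitrary, (i) follows.

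\subparagraph{(e) Proof of (ii) and (iii).}
For (ii), let $g=\min(\psi_\ell,K_0)$, with $K_0$ so large that $Eg(\chi_k)>r_0$. For (iii), let $K_0=1$, and let $g=q_c$ on $[0,c]$ and $g=1/2$ on $(c,\infty)$. In that case $Eg(\chi_k)=Q_k(c)-\frac12P(\chi_k>c)$. In both cases $g$ is bounded and continuous almost everywhere.

Fix $\Gamma$. By Lemma \ref{lem:pair} and (\ref{two}), we can choose finitely many designs with $s>0$, a truncation level $K$ in case (ii), and then $M$, so that
\[
\bar r(\gamma)+\bar r(\tilde\gamma)\ge2g(|\gamma-\tilde\gamma|/2)-\varepsilon\qquad\text{for all }\gamma,\tilde\gamma\in\Gamma .
\]
This inequality survives when $\bar r$ is replaced by $\min(\bar r,2K_0)$. At a good history, apply it to the pair $\gamma(\xi\pm x)$ for $|x|\le\sqrt R-1$, and integrate against $\varphi_k$. This gives
\[
\sum_\gamma p(\gamma|\mathbf z)\bar r(\gamma)\ge E\left[\inf_{m\ge0,\,|m-\chi_k|\le\zeta}g(m)\,1\{\chi_k\le\sqrt R-1\}\right]-(1+2K_0)\varepsilon .
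\]
The right side is arbitrarily close to $Eg(\chi_k)$ for small $\varepsilon$ and $\delta$ and large $R$. Substitution in (\ref{bayes}) proves (ii) and (iii).

When $X_t=I_k$, the deviations $z_t-\bar z$ are independent of $\sum_tz_t$ and their law is free of the parameters. They can be treated as part of the estimator's randomization. Steps (a), (b), (c) and (e) then apply with $\sum_tz_t$ in place of $\mathbf z$, which proves the final assertion.

\subsection{Proof of Corollary \ref{cor:length}}

Take $\varepsilon=(Q_k(c)-\alpha)/2>0$. Apply Theorem \ref{thm:lower}(i) to the midpoint of $I_n$, defined as zero if $I_n$ is empty or unbounded. Let $A_n$ be the event that $I_n$ is longer than $2c\,\MT$. If the midpoint is more than $c\,\MT$ from $\theta$, then either $\theta\notin I_n$ or $A_n$ occurs. Hence some economy in $\mathcal P_n$ has $P(A_n)\ge\varepsilon-o(1)$.

Let $d(\cdot)$ be the design rule of that economy. Let $P_d$ be the law with the same $(\vartheta,\gamma)$ and the constant design $d$. Then
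\[
P(A_n)=\sum_{d\in\D}P_d(A_n,\ d(\mathbf z)=d)\le|\D|\max_{d\in\D}P_d(A_n).
\]
Since $\D$ does not depend on $n$, the result follows.

\section{Proofs for the Procedure\label{app:upper}}

\subsection{The Time Series Step}

The first lemma uses the recursion of Lai and Wei (1982).

\begin{lemma}\label{lem:res}
Under Condition \ref{c:ts}, $E\sum_{t\le\tau}|\hat\eta_t-\eta_t|^2=O(\tau^{5/8})$.
\end{lemma}

\begin{proof}
Put
\[
S_t=\sum_{j\le t}X_j\eta_j-\rho_0,\qquad u_t=X_t'V_t^{-1}S_{t-1},\qquad G_t=X_t'V_t^{-1}X_t,\qquad g_t=S_t'V_t^{-1}S_t .
\]
Then $\eta_t-\hat\eta_t=u_t+G_t\eta_t$. Both $u_t$ and $G_t$ are $\F_{t-1}$-measurable, and $0\le G_t\le I_p$. The inequality $(I-A)^{-1}\ge I+A$, applied to $A=V_t^{-1/2}X_tX_t'V_t^{-1/2}$, gives
\[
V_{t-1}^{-1}\ge V_t^{-1}+V_t^{-1}X_tX_t'V_t^{-1}.
\]
Therefore $|u_t|^2\le g_{t-1}$ and
\[
g_t\le g_{t-1}-|u_t|^2+2u_t'\eta_t+\eta_t'G_t\eta_t .
\]
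By induction all terms are integrable. Taking expectations and summing yields
\[
E\sum_t|u_t|^2\le|\rho_0|^2+E\sum_t\eta_t'G_t\eta_t .
\]
Next, $\det V_{t-1}/\det V_t=\det(I_p-G_t)\le\exp(-\operatorname{tr}G_t)$. Hence
\[
\sum_t\|G_t\|^2\le\sum_t\operatorname{tr}G_t\le\log\det V_\tau\le k\log\Big(1+\sum_t|X_t|^2\Big).
\]
By the Cauchy--Schwarz inequality, $E\sum_t\eta_t'G_t\eta_t\le(kC\tau^{1/4})^{1/2}(C\tau)^{1/2}$. Since $|G_t\eta_t|^2\le\eta_t'G_t\eta_t$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:N}
Under Condition \ref{c:ts}, $N_n=\sum_tw_t\eta_t\Rightarrow N(0,I_k)$.
\end{lemma}

\begin{proof}
The instruments are predictable and $|w_t|\le\tau^{-1/3}$. Thus $E\max_t|w_t\eta_t|^4\le C\tau^{-1/3}$. By Lemma \ref{lem:res},
\begin{equation}
\sum_t|w_t(\hat\eta_t-\eta_t)|^2=O_p(\tau^{-1/24}). \label{wres}
\end{equation}
So the largest increment of $U_t$ is $o_p(1)$, and the rule in stage (b) gives $\|U_{\tau_2}\|\le1+o_p(1)$.

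During stage (c) the matrix $U_t$ stays diagonal in the basis $v_1,\dots,v_k$. In block $j$, its $j$th eigenvalue rises in steps of $\tau^{-2/3}\hat\eta_{t1}^2$ until it reaches one. Condition \ref{c:ts}(i) and Chebyshev's inequality for martingales show that the sum of $\eta_{t1}^2$ over a block is at least $[\tau^{3/4}]/C-O_p(\tau^{3/8})$. Together with Lemma \ref{lem:res}, this shows that the sum of $\tau^{-2/3}\hat\eta_{t1}^2$ over a block diverges in probability.

Each eigenvalue therefore reaches one with probability tending to one, and it overshoots by $o_p(1)$. Hence $U_\tau\pto I_k$. By (\ref{wres}), $\sum_tw_t\eta_t\eta_t'w_t'\pto I_k$. McLeish's theorem and the Cram\'{e}r--Wold device complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

Condition \ref{c:stable} implies Condition \ref{c:growth} with $\Lambda=\sqrt\tau I_k$ and limits $rJ$ and $r\Omega_\nu$, so we treat the two cases together. By Lemma \ref{lem:res},
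\[
\sum_t|\bar X_t(\hat\eta_t-\eta_t)|^2=o_p(\tau^{-1/24})=o_p(\tau_1/\tau).
\]
Residuals may thus be replaced by errors, at a cost of $o_p(1)$, both in $\bar\Pi=\Lambda^{-1}\Pi\Lambda'^{-1}$ and in the partial sums of $\bar X_t\hat\eta_t\hat\eta_t'\bar X_t'$. Under Condition \ref{c:growth} with $\mu>0$, the matrices $\bar\Pi$ and $\bar\Pi^{-1}$ are $O_p(1)$. Under Condition \ref{c:stable}, $\bar\Pi\pto(1-\mu)\Omega_\nu$.

We can write $\Pi^{-1/2}\Lambda=O\bar\Pi^{-1/2}$ with $O$ orthogonal. Hence $\max_t|\Pi^{-1/2}X_t|=o_p(\tau^{-1/3})$. With probability tending to one, stage (b) therefore uses $w_t=O\bar\Pi^{-1/2}\bar X_t$ for $\tau_1<t\le t^*$ and zero afterwards. Here $t^*$ is the first date at which $\|U_t\|>1$, capped at $\tau_2$.

In stage (c), the choice of signs and the parallelogram law give
\[
\Big|\sum_{t>\tau_2}w_tX_t'\Pi^{-1/2}\Big|^2\le\tau^{-2/3}\sum_{t>\tau_2}|\Pi^{-1/2}X_t|^2=o_p(1).
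\]
Since $\Pi^{1/2}\Lambda'^{-1}=O_p(1)$, it follows that
\begin{equation}
D\Lambda'^{-1}=O\,\bar\Pi^{-1/2}\sum_{\tau_1<t\le t^*}\bar X_t\bar X_t'+o_p(1). \label{Dexp}
\end{equation}

Under Condition \ref{c:growth}, continuity of the second limit process shows that $\limsup_nP(t^*\le\tau_1+\delta\tau)\to0$ as $\delta\to0$. The first limit process has a positive definite increment over $[\mu,\mu+\delta]$. So the smallest singular value of (\ref{Dexp}) is bounded away from zero in probability, and $\Lambda'D^{-1}=O_p(1)$. The rate of $\hat\rho$ follows from $\hat\rho-\rho_0=D^{-1}N_n$ and Lemma \ref{lem:N}.

Under Condition \ref{c:stable}, the uncapped quadratic variation of stage (b) at date $[r\tau]$ converges to $(r-\mu)(1-\mu)^{-1}I_k$ for $\mu<r<1$. Hence $t^*/\tau\pto1$. Then (\ref{Dexp}) gives $D'D/\tau\pto(1-\mu)J\Omega_\nu^{-1}J$, which is (\ref{DD}).

\subsection{Proof of Theorem \ref{thm:upper}}

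Let $\mathcal E_0\supset\mathcal E$ be the event that $D$ is invertible and $\Delta^2\log n\le1$. The order statements in this paragraph and the next are made on $\mathcal E_0$. By Lemma \ref{lem:N}, $\hat\rho-\rho_0=D^{-1}N_n=O_p(\Delta)=o_p(1)$. Apply Condition \ref{c:cs}(v) to the sequence that equals $\hat\rho$ on $\mathcal E_0$ and $\rho_0$ elsewhere. It gives $\hat\phi-\phi_0=o_p(1)$ and, outside an event of vanishing probability,
\[
0=h_n(\phi_0)+\bar A(\hat\phi-\phi_0),\qquad\bar A=(A_\theta,A_\rho)+O_p(n^{-1/2}+|\hat\phi-\phi_0|).
\]
Here $\bar A$ is the derivative of $h_n$ averaged along the segment from $\phi_0$ to $\hat\phi$. Since $h_n(\phi_0)=O_p(n^{-1/2})$, we obtain $\hat\phi-\phi_0=O_p(\Delta)$. Substituting this back gives
\begin{equation}
\beta_0-\hat\beta=\frac{\omega}{\sqrt n}Z_n+B'D^{-1}N_n+O_p(\Delta^2). \label{lin}
\end{equation}

In the same way $\hat A_\theta^{-1}-A_\theta^{-1}$ and $\hat B-B$ are $O_p(\Delta)$. Minkowski's inequality and Condition \ref{c:cs} give $\hat\omega=\omega(n^{-1}\sum_ie_i^2)^{1/2}+O_p(\Delta)$. Let $\sigma$ be the length of the vector $(\omega/\sqrt n,\ D'^{-1}B)$. The triangle inequality yields
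\begin{equation}
\hat\sigma=\sigma(1+o_p(1))+O_p(\Delta^2). \label{se}
\end{equation}

Define $(s_n,b_n)=(\omega/\sqrt n,\ D'^{-1}B)/\sigma$ when $D$ is invertible and $\sigma>0$, and $(s_n,b_n)=(1,0)$ otherwise. This pair is $\G_0$-measurable, as is $N_n$. On $\mathcal E$ we have $0<\Delta^2\le\hat\sigma/\log n$. So (\ref{lin}) and (\ref{se}) give, on $\mathcal E$,
\begin{equation}
(\beta_0-\hat\beta)/\hat\sigma=s_nZ_n+b_n'N_n+o_p(1). \label{trep}
\end{equation}
The interval always covers off $\mathcal E$. Part (i) now follows from Theorem \ref{thm:limit}.

Under the assumptions of (ii), (\ref{DD}) shows that $P(\mathcal E_0)\to1$, $\Delta=O_p(n^{-1/2})$ and $\sigma/\MT\pto1$. Moreover $1/\MT=O_p(\sqrt n)$, so $\Delta^2\log n/\sigma\pto0$. By (\ref{se}), $\hat\sigma/\MT\pto1$ and $P(\mathcal E)\to1$. The remaining claim follows from (\ref{trep}) and Theorem \ref{thm:limit}.

\subsection{Proof of Corollary \ref{cor:feedback}}

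Lemmas \ref{lem:res} and \ref{lem:N} and the derivation of (\ref{trep}) do not use the inclusion $\F_\tau\subset\G_0$. The vector $(Z_n,N_n)$ is the terminal value of a martingale in the single filtration. Its two components move at different steps, so its quadratic variation converges in probability to $I_{k+1}$. McLeish's theorem gives $(Z_n,N_n)\Rightarrow N(0,I_{k+1})$. By the Cauchy--Schwarz inequality, $|s_nZ_n+b_n'N_n|\le|(Z_n,N_n)|$, and the result follows.

\subsection{Proof of Corollary \ref{cor:unit}}

We have $|\nu_t|\le e^{|\gamma|}(|\nu_0|+\sum_{j\le\tau}|\eta_j|)$, so the expectation in Condition \ref{c:ts}(ii) is $O(\log\tau)$. Coverage follows from Theorem \ref{thm:upper}(i). Under the other timing it follows from Corollary \ref{cor:feedback} and $P(\chi_2>c)=e^{-c^2/2}$.

By the martingale functional central limit theorem, applied conditionally on events in $\F_0$, the process $\tau^{-1/2}\sum_{t\le r\tau}\eta_t$ converges jointly with $V(0)$ to $\sigma_\eta W(r)$. Here $W$ is a Brownian motion independent of $V(0)$. The continuous mapping theorem then gives the usual limit
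\[
\tau^{-1/2}\nu_{[r\tau]}\Rightarrow V(r)=e^{\gamma r}V(0)+\sigma_\eta\int_0^re^{\gamma(r-x)}dW(x).
\]
Take $\Lambda=\tau$. Then $\max_t|\bar X_t|=O_p(\tau^{-1/2})$. The two processes in Condition \ref{c:growth} converge to $\int_0^rV^2$ and $\sigma_\eta^2\int_0^rV^2$. For the second limit we use that the increasing process $\tau^{-1}\sum_{t\le r\tau}\eta_t^2$ converges uniformly to $r\sigma_\eta^2$. Both limits are almost surely strictly increasing.

Theorem \ref{thm:rate} now gives $D^{-1}=O_p(\tau^{-1})$, so $\Delta=O_p(n^{-1/2})$ when $n=O(\tau^2)$. Condition \ref{c:cs} implies that $\omega$ and $B$ are $O_p(1)$. Since also $1/\omega=O_p(1)$, the quantity $\sigma$ is of exact order $n^{-1/2}$ in probability. By (\ref{se}), $P(\mathcal E)\to1$ and $\hat\sigma=O_p(n^{-1/2})$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K. (2005). Cross-section regression with common shocks. \emph{Econometrica} 73.

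Andrews, D.W.K., M. Li and Y. Zheng (2026). Initial-condition-robust inference in autoregressive models. arXiv:2602.09382.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. \emph{Annals of Statistics} 41.

Chen, J. and I. Andrews (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.

Gagliardini, P. and C. Gouri\'{e}roux (2014). Efficiency in large dynamic panel models with common factors. \emph{Econometric Theory} 30.

Gardner, R.J. (2002). The Brunn--Minkowski inequality. \emph{Bulletin of the American Mathematical Society} 39.

Graf, A.C., G. Gutjahr and W. Brannath (2016). Precision of maximum likelihood estimation in adaptive designs. \emph{Statistics in Medicine} 35.

Hadad, V., D.A. Hirshberg, R. Zhan, S. Wager and S. Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proceedings of the National Academy of Sciences} 118.

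Hahn, J., G. Kuersteiner and M. Mazzocco (2016). Central limit theory for combined cross-section and time series with an application to aggregate productivity shocks. arXiv:1610.01697, revised version.

Hahn, J., G. Kuersteiner and M. Mazzocco (2019). Joint time series and cross-section limit theory under mixingale assumptions. arXiv:1903.04655.

Hahn, J., G. Kuersteiner and M. Mazzocco (2020). Estimation with aggregate shocks. \emph{Review of Economic Studies} 87.

Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey and M.J. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Kuersteiner, G.M. and I.R. Prucha (2013). Limit theory for panel data models with cross sectional dependence and sequential exogeneity. \emph{Journal of Econometrics} 174.

Lai, T.L. and D. Siegmund (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Annals of Statistics} 11.

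Lai, T.L. and C.Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10.

McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2.

Mikusheva, A. (2007). Uniform inference in autoregressive models. \emph{Econometrica} 75.

Murphy, K.M. and R.H. Topel (1985). Estimation and inference in two-step econometric models. \emph{Journal of Business and Economic Statistics} 3.

Phillips, P.C.B. (2014). On confidence intervals for autoregressive roots and predictive regression. \emph{Econometrica} 82.

Proschan, M.A. and S.A. Hunsberger (1995). Designed extension of studies based on conditional power. \emph{Biometrics} 51.

Ying, M., K. Khamaru and C.-H. Zhang (2023). Adaptive linear estimating equations. arXiv:2307.07320.
}

\end{document}
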